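# Logarithmically Many Diagonals for Hessians and Tensors on Graded Meshes and Planar Graphs of Bounded Degree

Claude

*Autonomous unpublished manuscript*

**Abstract**

Storing the Hessian and the third derivative by diagonals requires that few diagonals are nonzero. We prove that this can be arranged by a permutation of the variables for two large classes of unstructured problems. If the graph of the Hessian is planar of bounded degree, or comes from a shape-regular mesh in fixed dimension with arbitrary grading, then the $n$ variables can be ordered so that the Hessian has $O(\log n)$ nonzero diagonals. No variables are added. In the same ordering the third derivative also has only $O(\log n)$ nonzero diagonals. The order $\log n$ is best possible in both classes. The constants depend on the degree, or on the dimension and the shape of the elements, and they are very large.

*Keywords:* Halley's method, diagonal storage, sparse tensors, bandsize, graded meshes, planar graphs

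*MSC:* 65F50, 05C78, 65K05, 90C06

## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R$ be three times continuously differentiable, and write $H=\nabla^2f(x)$ and $T=\nabla^3f(x)$. A step of the Super Halley method for the problem

$$\min_{x\in\mathbb R^n}f(x)$$

solves two linear systems, with matrices $H$ and $H+(sT)$, where $(sT)_{ij}=\sum_kT_{ijk}s_k$. With an iterative linear solver, the main operations are matrix vector products and the formation of $(sT)$.

Gundersen and Steihaug [1] store $H$ and $T$ by diagonals, so that these operations run over long arrays without indirect addressing in the innermost loop. They show that sums of element functions with a fixed pattern of index offsets have few diagonals. They also observe that the number of diagonals of $T$ is at most quadratic in that of $H$. The question studied here is how far this storage scheme reaches when the variables may be renumbered.

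The graph $G=(V,E)$ of the Hessian has a vertex for each variable, and an edge $uv$ whenever $\partial^2f/\partial x_u\partial x_v$ is not identically zero. An *ordering* is a bijection $\pi:V\to\{0,\dots,n-1\}$. The least possible number of nonzero subdiagonals is the *bandsize*

$$\operatorname{bs}(G)=\min_\pi\ \bigl|\{|\pi(u)-\pi(v)|:uv\in E\}\bigr| .$$

Heinrich and Hell [2] and Erdős, Hell and Winkler [3] studied this parameter. It is NP-hard to compute, and it has order $\log n$ for the complete binary tree. Mutluergil et al. [4] give heuristics for a cyclic version, which governs the cost of matrix vector products under homomorphic encryption. For general planar graphs of bounded degree, the best published bound known to us is the bound $O(n/\log n)$ on the bandwidth, due to Böttcher et al. [5].

More is known if the numbering may have gaps, as in the difference index of Harrington et al. [6]. The embedding theorem of Krauthgamer and Lee [7] then gives a bounded number of differences for graphs of bounded polynomial growth. However, balls in graded meshes and in planar graphs can grow exponentially. The hypercube embeddings of Bhatt et al. [8] give a polylogarithmic number of differences for binary trees. For sums in place of differences, Alon et al. [9] show that a random regular graph of degree at least three needs a power of $n$.

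We prove that $\operatorname{bs}(G)=O(\log n)$ for planar graphs of bounded degree and for shape-regular meshes in fixed dimension. The bound does not depend on the domain or on the ratio between the largest and smallest elements. The theorem is stated in Section 2 and proved in Sections 3–6. Section 7 shows that the same ordering avoids the quadratic growth in the number of tensor diagonals, and Section 8 gives the matching lower bound. These results determine the order of growth. The constants are too large for the construction to be used as it stands.

## 2. Graded Mesh Graphs

Let $d\ge2$ and $\lambda\ge1$ be integers. We say that $G$ is a *$(d,\lambda)$-mesh graph* if each vertex $v$ can be given a position $p_v\in\mathbb R^d$ and a level $\ell_v\in\mathbb Z$ so that:

- **(M1)** for every edge $uv$, $|\ell_u-\ell_v|\le\lambda$ and $\|p_u-p_v\|_\infty\le\lambda2^{\ell_v}$;
- **(M2)** for every $\ell$, each axis-parallel cube of side $2^\ell$ contains the positions of at most $\lambda$ vertices of level $\ell$.

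The number $2^{\ell_v}$ is the local mesh size. There is no restriction on the number of levels.

By a shape-regular mesh we mean one in which the elements have disjoint interiors, each element contains a ball of radius comparable to its diameter, and touching elements have comparable diameters. Each element carries a bounded number of variables, which are coupled only to variables on the same or touching elements. Let $p_v$ be the centre of the ball and let $2^{\ell_v}$ be the diameter rounded down to a power of two. Then (M1) and (M2) hold, with $\lambda$ depending only on $d$ and on these bounds.

Planar graphs are covered through circle packing, as in [10, 11].

**Lemma 2.1.** *A planar graph of maximum degree $\Delta$ is a $(2,\lambda)$-mesh graph, where $\lambda$ depends only on $\Delta$.*

**Proof.** We may assume $n\ge3$. Make the graph connected, raising degrees by at most two. In each face, with boundary walk $v_1,\dots,v_k$, insert a cycle $u_1,\dots,u_k$. Join $u_i$ to $v_i$ and $v_{i+1}$, and triangulate the new cycle by a zigzag path. This gives a triangulation of bounded degree. Take a triangle of new vertices as the outer face.

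By the circle packing theorem, the triangulation is the tangency graph of discs with disjoint interiors. By the ring lemma, if a disc is surrounded by a bounded number of tangent discs, their radii are at least a fixed multiple of its radius. Both results are in [12]. Hence adjacent original vertices have comparable radii. Let $p_v$ be the centre of the disc and let $2^{\ell_v}$ be its radius rounded down to a power of two. ∎

The next theorem is the main result. It says that the rows of the permuted matrix use only $O(\log n)$ stencils, each of bounded size.

**Theorem 2.2.** *For all $d$ and $\lambda$ there is a constant $B$ with the following property. Every $(d,\lambda)$-mesh graph with $n\ge2$ vertices has an ordering $\pi$ and a partition of $V$ into at most $B\log n$ classes such that each class $X$ satisfies*

$$\bigl|\{\pi(u)-\pi(v):v\in X,\ uv\in E\}\bigr|\le B .$$

*In particular $\operatorname{bs}(G)\le B^2\log n$. For fixed $\Delta$, planar graphs of maximum degree $\Delta$ have bandsize $O(\log n)$.*

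In the proof we cut the graph into nested pieces and give each vertex an address, with one block of binary digits for each piece that contains it. Addresses jump between pieces. Section 3 replaces a jump in $\tau$ digits by a gradual transition that uses only $O(\tau)$ differences. The few vertices near the transitions receive special labels, so that only a bounded number of blocks change along any edge. The labels are then distributed evenly enough for a bounded perturbation to produce a bijection.

Throughout, $C$ denotes constants that depend only on $d$ and $\lambda$. We regard $v$ as the point $(p_v,2^{\ell_v})$ in the upper half-space model of hyperbolic space $\mathbb H^{d+1}$. The distance $D$ is given by

$$\cosh D(u,v)=1+\frac{\|p_u-p_v\|_2^2+(2^{\ell_u}-2^{\ell_v})^2}{2\cdot2^{\ell_u}2^{\ell_v}} .\tag{1}$$

By (M1), edges have length at most $C$. By (M2), a unit ball contains at most $C$ vertices. A ball of radius $t$ in $\mathbb H^{d+1}$ is covered by $Ce^{dt}$ unit balls, so

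$$\text{every ball of radius } t \text{ contains at most } Ce^{dt} \text{ vertices.}\tag{2}$$

## 3. Interpolation with Few Differences

Fix an integer $\tau\ge5\ln(4d+2)$, called the *period*. A *control point* is a pair $(q,z)\in\mathbb Z\times\mathbb Z^d$. Suppose that each control point has a value $c(q,z)\in\{0,\dots,2^\tau-1\}$. Let $w_q:\mathbb R^d\to\mathbb R$ be the piecewise multilinear function that takes the value $c(q,z)$ at the lattice point $2^{(q+1)\tau}z$, and put $W_q=\lfloor w_q\rfloor$. Then

$$|w_q(p)-w_q(p')|\le2^{-q\tau}\|p-p'\|_1 .\tag{3}$$

For $\ell=q\tau+i$ with $0\le i<\tau$, define

$$g(p,\ell)=2^i\bigl\lfloor W_q(p)/2^i\bigr\rfloor+\bigl(W_{q+1}(p)\bmod2^i\bigr),\qquad g(v)=g(p_v,\ell_v).\tag{4}$$

Thus the lowest $i$ bits of $g$ come from $W_{q+1}$ and the other bits come from $W_q$. The number $g(v)$ depends on a set $Z(v)$ of $2^{d+1}$ control points: the corners of a cell containing $p_v$ in each of the lattices $q$ and $q+1$.

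**Lemma 3.1.**

*(a) If $c$ is constant on $Z(v)$, then $g(v)$ equals that constant. If $c<2^b$ on $Z(v)$, for an integer $b\ge0$, then $g(v)<2^b$.*

*(b) If $Z(u)\cap Z(v)\ne\emptyset$, then $D(u,v)\le3\tau$.*

*(c) For each residue $i$ modulo $\tau$ there is a set of at most $C$ integers that contains $g(u)-g(v)$ for every edge $uv$ with $\ell_v\equiv i$.*

*(d) If the values on $Z(v)$ are independent and uniform, then $g(v)$ takes each value with probability at most $4^d2^{-\tau}$.*

**Proof.** Part (a) follows from the description by bits.

For (b), let $(q,z)$ be a common control point. Both levels lie in $[(q-1)\tau,(q+1)\tau)$, and $\|p_u-p_v\|_\infty\le2\cdot2^{(q+1)\tau}$. By (1), $e^{D(u,v)}\le(4d+2)2^{4\tau}\le e^{3\tau}$.

For (c), write $\ell_v=q\tau+i$ and first move from $(p_v,\ell_v)$ to $(p_u,\ell_v)$. By (M1) and (3), each of the integers $\lfloor W_q/2^i\rfloor$, $W_{q+1}$ and $\lfloor W_{q+1}/2^i\rfloor$ changes by at most $d\lambda$. So $g$ changes by $\alpha2^i+\beta$, with integers $|\alpha|\le2d\lambda$ and $|\beta|\le d\lambda$. Next change the level to $\ell_u$ in at most $\lambda$ unit steps. The numbers $g(p,\ell)$ and $g(p,\ell+1)$ differ only in bit $\ell\bmod\tau$, and this is also true when $\tau$ divides $\ell+1$. For given $i$ there are therefore at most $C$ possible total changes.

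For (d), one corner in each of the two cells has interpolation weight at least $2^{-d}$. Fix all the other values. Then $W_q(p_v)$ and $W_{q+1}(p_v)$ are independent, and each takes any given value with probability at most $2^{d-\tau}$. Prescribing $g(v)$ leaves $2^i$ values for the first and $2^{\tau-i}$ values for the second. The probability is at most $2^{d+i-\tau}2^{d-i}$. ∎

For vector values we apply (4) to each component. We need one particular choice of values, the *tag*, that distinguishes nearby vertices.

Let $\Gamma:\mathbb R\to\mathbb R^2$ be the 4-periodic piecewise linear curve that passes through $(0,0),(1,0),(1,1),(0,1)$ at $0,1,2,3$. It satisfies

$$\tfrac12\operatorname{dist}(s-s',4\mathbb Z)\le\|\Gamma(s)-\Gamma(s')\|_\infty\le|s-s'| .\tag{5}$$

The tag of $(q,z)$ has the following $2d+2$ components:

- the constant $1$;
- the number $2^\tau-1$ if $q$ is even, and $0$ if $q$ is odd;
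- the pairs $(2^\tau-1)\Gamma(z_b)$ for $b=1,\dots,d$.

**Lemma 3.2.** *Let the values on $Z(v)$ be the tags. Then $g(v)\ne0$. If the values on $Z(u)$ are also the tags, $D(u,v)\le\tau$ and $g(u)=g(v)$, then $\ell_u=\ell_v$ and $\|p_u-p_v\|_\infty\le7\cdot2^{\ell_v}$.*

**Proof.** The first component of $g(v)$ is $1$. The second is $2^\tau-2^i$ for even $q$ and $2^i-1$ for odd $q$. These $2\tau$ numbers are distinct, so $\ell_u\equiv\ell_v\pmod{2\tau}$. By (1), $|\ell_u-\ell_v|\le\tau/\ln2<2\tau$. Hence both levels equal some $\ell=q\tau+i$. Now (1) gives

$$\|p_u-p_v\|_2\le2^\ell e^{\tau/2}\le2^{\ell+\tau-1}.$$

Fix a coordinate $b$ and put $\sigma=2^{-(q+1)\tau}|p_{u,b}-p_{v,b}|$, so that $\sigma\le2^{i-1}$. Consider the two components belonging to $b$.

Suppose that $\sigma>3$. By (5), one of the two components of $w_{q+1}$ differs at $p_u$ and $p_v$ by at least $(1-2^{-\tau})\sigma/2\ge1$ and by at most $\sigma\le2^{i-1}$. Its two integer parts are then different modulo $2^i$, which contradicts $g(u)=g(v)$.

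So $\sigma\le3$, and $\operatorname{dist}(\sigma,4\mathbb Z)\ge\sigma/3$. Both components of $w_q$ differ by less than $2^i$, because the high bits agree. By (5), $(2^\tau-1)\sigma/6<2^i$. This gives $|p_{u,b}-p_{v,b}|\le7\cdot2^\ell$. ∎

## 4. Pieces and Addresses

We begin with a thick version of the geometric separator theorem. The argument is that of Miller et al. [10], in the hyperbolic form used by Benjamini, Schramm and Timár [11].

**Lemma 4.1.** *Let $U\subseteq V$ and $t\ge1$, and let $M$ exceed a constant depending on $d$ and $\lambda$. Then $U$ can be partitioned into pieces of at most $M$ vertices so that at most $Ce^t|U|M^{-1/d}$ vertices of $U$ are within distance $t$ of another piece.*

**Proof.** Consider a piece with $k>M$ vertices. In the Klein model, hyperbolic hyperplanes are Euclidean hyperplanes. The centrepoint theorem [13] therefore gives a point $o$ such that each open side of any hyperplane through $o$ contains at most $k(d+1)/(d+2)$ of the vertices.

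Choose a hyperplane through $o$ with a uniformly random unit normal. Almost surely it contains only the at most $C$ vertices located at $o$, which we put on either side. Both parts then have at most $(1-\frac1{2d+4})k$ vertices.

Let a vertex have distance $R$ from $o$, and let its direction from $o$ make the angle $\gamma$ with the hyperplane. It is within distance $t$ of the hyperplane exactly when $\sinh R\,|\sin\gamma|\le\sinh t$. This has probability at most $Ce^{t-R}$. By (2), the $j$th nearest vertex to $o$ has $e^{-R}\le Cj^{-1/d}$. So for some hyperplane at most $Ce^tk^{1-1/d}$ vertices are within distance $t$ of it. These include all vertices within distance $t$ of the other part.

Charge $Ce^tk^{-1/d}$ to each vertex of the piece, and repeat until all pieces are small enough. The sizes of the successive pieces containing a vertex decrease geometrically. Its total charge is therefore at most $Ce^tM^{-1/d}$. ∎

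### 4.1. The Blocks

Let $\kappa$ be the least integer with $2^\kappa\ge32d$, and set

$$m=160d,\qquad\theta=2^{-\kappa},\qquad K=\kappa m,\qquad r=12d/\theta .$$

These numbers depend only on $d$. Let $\tau_0$ be an integer that is sufficiently large in terms of $d$ and $\lambda$. The constants $C$ will not depend on $\tau_0$. Define

$$\tau_j=2^{\lfloor j/m\rfloor}\tau_0,\qquad a_j=m\tau_0+\sum_{i<j}\tau_i .$$

Then $\tau_j$ divides $\tau_{j+1}$, and

$$a_j\ge m\tau_j,\qquad\tau_{j+m}=2\tau_j,\qquad a_{j+m}=2a_j .\tag{6}$$

Theorem 2.2 is trivial for bounded $n$, so we assume that $n$ is large. Put $A=\lceil r^{-1}\log_2n\rceil$. Let $J$ be the first index with $a_J\ge A$, and reset $a_J=A$. We use the statements about $a_j$ in (6) only for indices below $J$. Finally put

$$N_j=2^{ra_j},\qquad\Omega=\{0,\dots,2^A-1\}^r,\qquad\rho=n/N_J\in(2^{-r},1].$$

Note that $|\Omega|=N_J$ and $N_{j+1}\le N_j^{1+1/m}$.

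For $0\le j<J$, *block $j$* of a point of $\Omega$ is the vector formed by bits $a_j,\dots,a_{j+1}-1$ of its $r$ coordinates. A *$j$-cube* is a dyadic cube of side $2^{a_j}$ in $\Omega$. It has $N_j$ points and is specified by blocks $j,\dots,J-1$.

### 4.2. The Ranks

The only $J$-piece is $V$. For $j=J-1,\dots,0$, divide each $(j+1)$-piece into *$j$-pieces* by Lemma 4.1, with $M=N_j^{1/4}$ and $t=4a_j$. Let $P_j(v)$ be the $j$-piece containing $v$.

For $0\le j<J$, let $Y_j$ be the set of vertices $v$ for which there are an index $i\ge j$ and a vertex $u$ with

$$P_i(u)\ne P_i(v),\qquad D(u,v)\le3(\tau_j+\dots+\tau_i).\tag{7}$$

Put $Y_{-1}=V$ and $Y_J=\emptyset$. The sets $Y_j$ decrease with $j$. The *rank* $k_v$ is the largest $j$ with $v\in Y_j$.

**Lemma 4.2.** *Let $0\le j<J$.*

*(a) If $D(u,v)\le3\tau_j$ and $k_v<j$, then $P_j(u)=P_j(v)$.*

*(b) If $D(u,v)\le3\tau_j$ and $\max\{k_u,k_v\}>j$, then $|k_u-k_v|\le1$.*

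*(c) $|Y_j|\le nN_j^{-1/(8d)}$.*

**Proof.** Part (a) is (7) with $i=j$.

For (b), suppose that $k=k_v\ge k_u$. Let the index $i$ and the vertex $u'$ show that $v\in Y_k$. One of $v$ and $u'$ lies outside $P_i(u)$. Since $\tau_j\le\tau_{k-1}$, both are within distance $3(\tau_{k-1}+\dots+\tau_i)$ of $u$. Hence $u\in Y_{k-1}$.

For (c), let $u$ and $v$ satisfy (7). Increase $i$ to the largest index for which $P_i(u)\ne P_i(v)$. Then $u$ and $v$ lie in the same $(i+1)$-piece, and $D(u,v)\le3(a_i+\tau_i)\le4a_i$. So $v$ is counted by Lemma 4.1 when the $i$-pieces are formed. Therefore

$$|Y_j|\le Cn\sum_{j\le i<J}e^{4a_i}N_i^{-1/(4d)}\le CnN_j^{-1/(8d)}\sum_{j\le i<J}2^{-a_i},$$

where we used $r/(8d)\ge7$. This proves (c) for large $\tau_0$. ∎

### 4.3. The Addresses

We give each $j$-piece $P$ a value $\delta_j(P)$ of block $j$. The *address* $\psi(v)\in\Omega$ has the blocks $\delta_j(P_j(v))$, and its lowest $a_0$ bits are zero.

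**Lemma 4.3.** *The values can be chosen so that, for $0\le j\le J$, every $j$-cube $Q$ and $-1\le i\le j$,*

$$\left|\frac{|Y_i\cap\psi^{-1}(Q)|}{N_j}-\frac{|Y_i|}{N_J}\right|\le2N_j^{-1/4}.\tag{8}$$

**Proof.** We prove the stronger bound $\sum_{j\le j'<J}N_{j'}^{-1/4}$ by downward induction. It is trivial for $j=J$.

Consider a $(j+1)$-cube. It has received at most $2N_{j+1}$ vertices, and these form a union of $j$-pieces. Send each of these pieces independently to a uniformly random $j$-cube inside it. The sum of the squared sizes of the pieces is at most $2N_{j+1}N_j^{1/4}$. By Hoeffding's inequality, a given count $|Y_i\cap\psi^{-1}(Q)|$ differs from its mean by more than $N_j^{3/4}$ with probability at most

$$2\exp\bigl(-N_j^{5/4}/N_{j+1}\bigr)\le2\exp\bigl(-N_j^{1/8}\bigr).$$

There are at most $N_j^2$ such counts in the $(j+1)$-cube. For large $\tau_0$, some choice keeps all of them within this bound. Make such a choice in each $(j+1)$-cube. ∎

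Together with Lemma 4.2(c), this gives

$$|Y_i\cap\psi^{-1}(Q)|\le3N_jN_i^{-1/(8d)}\qquad\text{for every } j\text{-cube } Q \text{ and } 0\le i\le j.\tag{9}$$

## 5. The Labels

We now replace the address by a *label* $\varphi(v)\in\Omega$. Its lowest $a_0$ bits are zero. Its block $j$ is the interpolant (4) with period $\tau_j$ and values in $\mathbb Z^r$. Each block has its own copy of the control points, and $Z_j(v)$ denotes those used by $v$ in block $j$.

For each control point used in block $j$, choose one vertex $u$ that uses it. The value at the control point is determined by the rank of $u$.

| Rank of $u$ | Value |
|---|---|
| $k_u\le j$ | $\delta_j(P_j(u))$ |
| $j+1\le k_u\le j+3$ | the tag, padded with zero components |
| $j+4\le k_u\le j+K+1$ | an independent uniform element of $\{0,\dots,2^{\tau_j}-1\}^r$ |
| $k_u\ge j+K+2$ | $0$ |

The last block may have fewer than $\tau_{J-1}$ bits. Only the first row applies to it, so the interpolant fits by Lemma 3.1(a).

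Let $v$ have rank $k$. By Lemma 3.1(b), the vertices chosen for $Z_j(v)$ are within distance $3\tau_j$ of $v$. Lemma 4.2 then gives the following description, for those block indices that lie in $\{0,\dots,J-1\}$.

- **(L1)** For $j>k$, block $j$ of $\varphi(v)$ equals block $j$ of $\psi(v)$.
- **(L2)** For $j=k-2$, all values on $Z_j(v)$ are tags.
- **(L3)** For $k-K\le j\le k-5$, all values on $Z_j(v)$ are random.
- **(L4)** For $j\le k-K-3$, block $j$ of $\varphi(v)$ is zero.

Define the *class* of $v$ to be the pair $(k_v,\ \ell_v\bmod\tau_{k_v+1})$.

**Lemma 5.1.** *There are at most $C\log n$ classes. When $v$ ranges over one class and $u$ over the neighbours of $v$, the vector $\varphi(u)-\varphi(v)$ takes at most $C$ values.*

**Proof.** The number of classes is at most $\tau_0+\dots+\tau_J\le a_{J-1}+3\tau_{J-1}\le2A$.

Let $uv$ be an edge and put $k=k_v$. For large $\tau_0$ we have $D(u,v)\le3\tau_0$. Then $|k_u-k|\le1$, either by Lemma 4.2(b) or because both ranks lie in $\{-1,0\}$. Blocks $j\ge k+2$ of the two labels agree, by (L1) and Lemma 4.2(a). Blocks $j\le k-K-4$ are zero, by (L4).

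At most $K+5$ blocks remain, and their periods divide $\tau_{k+1}$. By Lemma 3.1(c), the class of $v$ leaves at most $C$ possible differences in each of their at most $r(K+5)$ components. ∎

**Lemma 5.2.** *The random values can be chosen so that each point of $\Omega$ is the label of at most $C$ vertices of rank at least $K$.*

**Proof.** Call two vertices $u,v$ *rivals* if they have the same rank $k\ge K$, their addresses lie in the same $(k+1)$-cube, and $D(u,v)>3\tau_{k-K}$. For rivals, let $\mathcal E_{uv}$ be the event that blocks $k-K,\dots,k-5$ of their labels agree. We show that all these events can be avoided.

Fix $v$ of rank $k$. By (L3) and Lemma 3.1(b),(d), such a block $j$ agrees with probability at most $(4^d2^{-\tau_j})^r$ whenever $D(u,v)>3\tau_j$. Different blocks are independent.

First consider rivals with $D(u,v)>3\tau_k$. Each of their events has probability at most $CN_{k-K}/N_{k-4}$. By (9), there are at most $3N_{k+1}N_k^{-1/(8d)}$ of them. By (6),

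$$N_{k-K}=N_k^\theta\le N_k^{1/(32d)},\qquad N_{k+1}/N_{k-4}\le2^{5r\tau_k}\le N_k^{1/(32d)}.$$

So these events have total probability at most $CN_k^{-1/(16d)}\le C2^{-10r\tau_k}$.

By (2), there are at most $C2^{5d\tau_k}$ other rivals. For each of them, block $k-K$ alone gives the probability bound $C2^{-r\theta\tau_k}=C2^{-12d\tau_k}$. Altogether,

$$\sum_u\Pr(\mathcal E_{uv})\le C2^{-7d\tau_k}.\tag{10}$$

By (2) and Lemma 3.1(b), a random value in block $j$ is used by at most $C2^{5d\tau_j}$ vertices. Every event that depends on this value involves one of these vertices, with rank greater than $j$. By (10), the events that depend on the value have total probability at most $C2^{-\tau_0}$. Each event depends on at most $2^{d+2}K$ values.

For large $\tau_0$, the events that share a value with a given event, itself included, therefore have total probability at most $1/4$. The Lovász local lemma [14], with weights $2\Pr(\mathcal E_{uv})$, gives a choice for which no event occurs. We fix this choice.

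Now let $u$ and $v$ have equal labels and ranks at least $K$. Block $k_v-2$ is nonzero by (L2) and Lemma 3.2. By (L4), $k_u\le k_v+K$. So at most $K+1$ such ranks occur at one label.

Suppose also that $k_u=k_v=k$. By (L1), the two addresses lie in the same $(k+1)$-cube. Since $u$ and $v$ cannot be rivals,

$$D(u,v)\le3\tau_{k-K}=3\theta\tau_k\le\tau_{k-2}.$$

Lemma 3.2, applied to block $k-2$, gives $\ell_u=\ell_v$ and $\|p_u-p_v\|_\infty\le7\cdot2^{\ell_v}$. By (M2), this leaves at most $C$ possibilities for $u$. ∎

## 6. From Labels to an Ordering

It remains to turn $\varphi$ into a bijection. The passage from small discrepancy on cubes to a matching with bounded displacement follows the idea of Laczkovich [15].

A *flow* on $\Omega$ is an antisymmetric real function on ordered pairs of neighbouring lattice points. Its *divergence* at a point is the net amount leaving that point.

**Lemma 6.1.** *Let a function $e$ on a lattice cube of side $L$ have sum zero. Then $e$ is the divergence of a flow $F$ inside the cube with $\|F\|_\infty\le2L\|e\|_\infty$.*

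**Proof.** Put $e_0=e$, and let $e_b$ be the average of $e_{b-1}$ along lines in direction $b$. Then $e_r=0$. The function $e_{b-1}-e_b$ is bounded by $2\|e\|_\infty$ and has sum zero on each line in direction $b$. Take its partial sums along these lines as the flow in direction $b$. ∎

**Proof of Theorem 2.2.** Let $\mu_j$ be the function on $\Omega$ that equals $|\varphi^{-1}(Q)|/N_j$ on each $j$-cube $Q$. In particular $\mu_J=\rho$.

Let $K+m\le j<J$ and let $Q$ be a $j$-cube. By (L1), a vertex outside $Y_j$ has its label in $Q$ exactly when it has its address in $Q$. By (L4), the labels of $Y_j$ lie in $2^{a_{j-K-2}}\mathbb Z^r$. Lemma 5.2 therefore shows that $Q$ contains the labels of at most $CN_j/N_{j-K-2}$ vertices of $Y_j$. We combine this with (9) for $i=j$ and with (8) for $i=-1$. Since $a_{j-K-2}\ge\theta a_j/2$, we obtain

$$\|\mu_j-\rho\|_\infty\le2N_j^{-1/4}+3N_j^{-1/(8d)}+\frac C{N_{j-K-2}}\le CN_j^{-\theta/2}=C2^{-6da_j}.$$

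The function $\mu_j-\mu_{j+1}$ has sum zero on each $(j+1)$-cube, and these cubes have side at most $2^{2a_j}$. By Lemma 6.1 it is the divergence of a flow bounded by $C2^{-a_j}$. These bounds are summable. Hence there is an index $j_0\ge K+m$, depending only on $d$ and $\lambda$, such that

$$\mu_{j_0}-\rho=\operatorname{div}F,\qquad\|F\|_\infty\le\frac{2^{-r}}{2r}\le\frac\rho{2r}.\tag{11}$$

Since $n$ is large, we may assume that $J>j_0$.

Number the points of $\Omega$ by the linear map $h(z)=\sum_{b=1}^r2^{(b-1)A}z_b$. The intervals

$$I_z=[\rho h(z),\ \rho h(z)+\rho),\qquad z\in\Omega,$$

partition $[0,n)$. Call an integer $t$ *admissible* for $v$ if $[t,t+1)$ meets $I_z$ for some $z\in\Omega$ with $\|z-\varphi(v)\|_\infty\le2^{a_{j_0}}$.

We verify Hall's condition. Let $X\subseteq V$, and let $S$ be the union of the $j_0$-cubes that meet $\varphi(X)$. Let $S^+$ consist of $S$ and its lattice neighbours in $\Omega$. At most $2r|S^+\setminus S|$ lattice edges leave $S$, so (11) gives

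$$|X|\le\sum_{z\in S}\mu_{j_0}(z)\le\rho|S|+\rho|S^+\setminus S|=\rho|S^+| .$$

The intervals $I_z$ with $z\in S^+$ have total length $\rho|S^+|$. They therefore meet at least $|X|$ of the intervals $[t,t+1)$, and each such $t$ is admissible for some vertex of $X$. By Hall's theorem there is an ordering $\pi$ such that $\pi(v)$ is admissible for every $v$.

For each $v$ we now have a point $z_v$ with $\|z_v-\varphi(v)\|_\infty\le2^{a_{j_0}}$ and $|\pi(v)-\rho h(z_v)|\le1$. Hence

$$|\pi(u)-\pi(v)-\rho h(z_u-z_v)|\le2 .$$

Each value of $\varphi(u)-\varphi(v)$ thus allows at most $5(2^{a_{j_0}+2}+1)^r$ values of $\pi(u)-\pi(v)$. This number depends only on $d$ and $\lambda$, and Lemma 5.1 completes the proof. ∎

## 7. The Induced Tensor

Following [1], the element $T_{ijk}$ with $i\ge j\ge k$ belongs to the diagonal $(i-k,j-k)$. For a derivative of order $\nu$, the diagonal of an element is likewise the list of the $\nu-1$ offsets from its smallest index. A diagonal is nonzero if one of its elements is not identically zero.

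The general estimate in [1] would give $O(\log^2n)$ diagonals for $T$. The classes in Theorem 2.2 give a better bound.

**Theorem 7.1.** *Let the graph of the Hessian of $f$ be a $(d,\lambda)$-mesh graph, and order the variables as in Theorem 2.2. If $f$ is $\nu\ge2$ times continuously differentiable, then $\nabla^\nu f$ has at most $(B+1)^\nu\log n$ nonzero diagonals.*

**Proof.** Consider an element that is not identically zero, and let $v$ be its variable with the smallest number. Each of its other variables $u$ is equal or adjacent to $v$. Otherwise the element would be a derivative of $\partial^2f/\partial x_u\partial x_v\equiv0$. Given the class of $v$, each of the $\nu-1$ offsets has at most $B+1$ possible values. There are at most $B\log n$ classes. ∎

For these problems, the nonzero diagonals of $H$ and $T$ form $O(\log n)$ arrays of length at most $n$. A Hessian vector product and the operation $H\leftarrow H+(sT)$ each take $O(\log n)$ passes over contiguous arrays. The whole index structure of the permuted problem consists of $O(\log n)$ integers.

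## 8. An Example

Consider the unit cube in $\mathbb R^d$, $d\ge2$, with a mesh refined towards the face $\xi_d=0$, as for a boundary layer. For $i=1,\dots,L$, divide the layer $2^{-i}\le\xi_d\le2^{1-i}$ into cubes of side $2^{-i}$. Divide the remaining layer into cubes of side $2^{-L}$. Take one variable for each cube, and let

$$f(x)=\sum_{u,v}\bigl[(x_u-x_v^2)^2+(1-x_v)^2\bigr],$$

where the sum is over ordered pairs of distinct touching cubes.

The graph of the Hessian is a $(d,\lambda)$-mesh graph with $\lambda$ depending only on $d$, and it has $n\ge2^{L+1}$ vertices. The cubes of the first layer all touch each other. So every vertex can be reached from one fixed vertex along at most $L+1\le\log_2n$ edges. The same is true of the complete binary tree, which is planar of degree three. The following counting argument is the standard one for that tree; compare [2, 3].

**Theorem 8.1.** *If every vertex of $G$ can be reached from one fixed vertex along at most $\log_2n$ edges, then $\operatorname{bs}(G)\ge\frac18\log_2n$.*

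**Proof.** Let an ordering $\pi$ have $\beta$ nonzero subdiagonals, let $v_0$ be the fixed vertex, and put $R=\lfloor\log_2n\rfloor$. Each number $\pi(v)-\pi(v_0)$ is a sum of at most $R$ terms from a set of $2\beta$ integers. Hence

$$n\le\binom{R+2\beta}{2\beta}\le\Bigl(\frac32\Bigr)^R3^{2\beta}.$$

The second inequality comes from the expansion of $(\frac23+\frac13)^{R+2\beta}=1$. Taking logarithms gives

$$\beta\ge\frac{\log_2(4/3)}{\log_29}\,\log_2n\ge\frac18\log_2n .\qquad∎$$

The order $\log n$ in Theorem 2.2 is therefore best possible, both for shape-regular meshes in each dimension $d\ge2$ and for planar graphs of degree at most $\Delta$, for each $\Delta\ge3$. In the example, $\partial^3f/\partial x_u\partial x_v^2\ne0$ for every edge $uv$, so the order is also best possible for the third derivative.

## References

[1] G. Gundersen, T. Steihaug, On diagonally structured problems in unconstrained optimization using an inexact super Halley method, J. Comput. Appl. Math. 236 (2012).

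[2] K. Heinrich, P. Hell, On the problem of bandsize, Graphs Combin. 3 (1987).

[3] P. Erdős, P. Hell, P. Winkler, Bandwidth versus bandsize, Ann. Discrete Math. 41 (1989).

[4] K. Mutluergil, D. Elbek, K. Kaya, E. Savaş, Diagonal packing for efficient homomorphic sparse matrix-vector multiplication, arXiv:2604.04683 (2026).

[5] J. Böttcher, K. P. Pruessmann, A. Taraz, A. Würfl, Bandwidth, expansion, treewidth, separators and universality for bounded-degree graphs, European J. Combin. 31 (2010).

[6] J. Harrington, E. Henninger-Voss, K. Karhadkar, E. Robinson, T. W. H. Wong, Sum index and difference index of graphs, arXiv:2008.09265 (2020).

[7] R. Krauthgamer, J. R. Lee, The intrinsic dimensionality of graphs, Combinatorica 27 (2007).

[8] S. N. Bhatt, F. R. K. Chung, F. T. Leighton, A. L. Rosenberg, Efficient embeddings of trees in hypercubes, SIAM J. Comput. 21 (1992).

[9] N. Alon, I. Benjamini, G. Zakharov, M. Zhukovskii, Sums along the edges of bounded degree graphs, arXiv:2507.01138 (2025).

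[10] G. L. Miller, S.-H. Teng, W. Thurston, S. A. Vavasis, Separators for sphere-packings and nearest neighbor graphs, J. ACM 44 (1997).

[11] I. Benjamini, O. Schramm, Á. Timár, On the separation profile of infinite graphs, Groups Geom. Dyn. 6 (2012).

[12] K. Stephenson, Introduction to Circle Packing, Cambridge University Press, 2005.

[13] J. Matoušek, Lectures on Discrete Geometry, Springer, 2002.

[14] N. Alon, J. H. Spencer, The Probabilistic Method, 4th ed., Wiley, 2016.

[15] M. Laczkovich, Uniformly spread discrete sets in $\mathbb R^d$, J. London Math. Soc. 46 (1992).
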